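# Overlapping racks for distributed storage: an asymptotically tight bound for linear exact repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rack model of distributed storage, a newcomer downloads cheaply from the $d$ other nodes of its rack. We ask how much is gained if the $d$ cheap helpers of each node can be chosen freely. There are $n$ nodes of size $\alpha$, any $k$ of them recover a file of size $k\alpha-\delta n\alpha/(d+1)$, and we let $d\to\infty$, $n/d\to\infty$ and $k/n\to\kappa\in(0,1)$.

Suppose that only cheap helpers are used and that the repair bandwidth is at most $d\alpha/s$, for a fixed positive integer $s$. We prove that the least $\delta$ of a linear exact-repair code tends to $s(1-(1-\kappa)^{1/s})$. This value is attained, over large fields, by placing every node in $s$ smaller racks that overlap. Disjoint racks give $\kappa(s+1)/2$ at best, even with functional repair. The limit $\ln\frac1{1-\kappa}$ of the optimum is a sharp threshold for $\delta$. Below it, every scheme using only cheap helpers needs bandwidth $\Omega(d\alpha)$. Above it, $O(\alpha\log d)$ is enough.

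## I. Introduction

Regenerating codes [2] trade the amount of data stored per node against the bandwidth needed to replace a failed node. In real networks some helpers are cheaper to reach than others. In the static cost model [3], all newcomers share the same cheap helpers. In the rack model of Gastón, Pujol and Villanueva [1], the cheap helpers of a newcomer are the nodes of its own rack. The conclusion of [1] is that the second arrangement has the lower repair cost. The capacity for racks of equal size was later determined in [4].

These models are two ways of giving each newcomer $d$ cheap helpers. We look for the best way. When the expensive helpers are not used, this is also the question of locality inside one large rack, which [1] leaves for future work.

Let $m=d+1$. We measure the storage lost with respect to an MDS code by the *gap*
$$\delta=\frac{m\,(k\alpha-M)}{n\alpha},$$
where $M$ is the file size. Thus the content of $\delta$ nodes is lost for every $m$ nodes. By *large systems* we mean a sequence of systems with
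$$d\to\infty,\qquad n/d\to\infty,\qquad k/n\to\kappa\in(0,1).$$
Constants in asymptotic notation may depend on $\kappa$ and on any other fixed parameter.

Assume for now that only cheap helpers are used. The bound for locally repairable codes [5], [6] gives $\delta\ge\kappa-o(1)$. Racks attain it with bandwidth $d\alpha$. The usual way to divide this bandwidth by $s$ is to put a regenerating code in each rack [7], [8]. The gap then becomes $s\kappa$ with minimum storage regenerating (MSR) codes, and $\kappa(s+1)/2$ with functional repair [4]. Ahmad and Wang [9] show when choosing the helpers improves on the basic model. They also point out that regenerating codes in disjoint groups need not be optimal.

Define
$$\Delta_s(x)=s\bigl(1-(1-x)^{1/s}\bigr),\qquad \lambda=\ln\frac1{1-\kappa}.$$
Since $\Delta_s(\kappa)=\int_0^\lambda e^{-y/s}\,dy$, this value increases from $\kappa$ to $\lambda$ as $s$ goes from $1$ to $\infty$. We prove the following for large systems.

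1. With cheap helpers only and bandwidth at most $d\alpha/s$, where $s$ is a fixed positive integer, the least gap of a linear exact-repair code tends to $\Delta_s(\kappa)$ (Theorem 4).
2. With the same resources and fixed helper sets, nonlinear codes and functional repair can lower this value by at most $\lambda^3/(6s^2)$ (Theorem 3).
3. With cheap helpers only, a fixed gap below $\lambda$ forces bandwidth $\Omega(d\alpha)$, even if the helpers depend on past failures. A fixed gap above $\lambda$ is possible with bandwidth $O(\alpha\log d)$ (Corollary 2).

Our codes are precoded layered codes in the sense of Tian et al. [10], built on a sparse random design. The converse starts from the iterated intersections that Prakash and Krishnan [11] and Duursma [12] used for $k=n-1$. Tian [13] recently extended their bound to nonlinear codes. That bound concerns all the repair equations together, whereas we need the dimension spanned by those of a few random nodes. We obtain it by combining their argument with a Harder–Narasimhan filtration [14]. The resulting estimate resembles the one of Goparaju et al. [15] for repair subspaces of MSR codes, but it needs no MDS property.

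Section II recalls the earlier models. Section III presents the overlapping rack model, first with two partitions and then with any number. Section IV proves the lower bounds. Section V compares the models, also when expensive helpers are used, and Section VI concludes.

## II. Previous models

### A. Basic model

In [2], each of $n$ nodes stores $\alpha$ data units, and any $k<n$ of them recover the file. A failed node is replaced by a newcomer, which downloads data from helper nodes. Repair is *exact* if the newcomer stores what was lost. It is *functional* if only the recovery property has to be preserved.

In the information flow graph, each node is an arc $v_{in}\to v_{out}$ of weight $\alpha$. Each download is an arc from the outer vertex of the helper to the inner vertex of the newcomer. For any code, $M$ is at most the weight of any cut between the source and a data collector [2].

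Fix a sequence of failures and a set $K$ of $k$ nodes present at its end. The *income* of a newcomer $v\in K$ is the amount it downloaded from helpers that were later replaced or lie outside $K$.

**Proposition 1.** *For every set $B\subseteq K$ of newcomers,*
$$k\alpha-M\ \ge\ \sum_{v\in B}\bigl(\alpha-\operatorname{income}(v)\bigr).$$

*Proof.* Put on the side of the data collector the vertices $v_{out}$ for $v\in K$ and $v_{in}$ for $v\in B$. The weight of this cut is $(k-|B|)\alpha$ plus the incomes of $B$. ∎

### B. Static cost and rack models

In [3] and [1], a cheap helper sends $\beta_c$ units at cost $C_c$ per unit. An expensive helper sends $\beta_e$ units at cost $C_e\ge C_c$ per unit. We use the rack model with racks of $m=d+1$ nodes, in which all surviving nodes may help. The two bandwidths are $\gamma_c=d\beta_c$ and $\gamma_e=(n-m)\beta_e$, and the repair cost is $C_T=C_c\gamma_c+C_e\gamma_e$. The case $\beta_e=0$ is the limit of the parameter $\tau=\beta_c/\beta_e$ of [1] as it grows.

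**Proposition 2.** *In the rack model, for every integer $1\le b\le m$,*
$$k\alpha-M\ \ge\ \Bigl\lfloor\frac km\Bigr\rfloor\, b\,\Bigl(\alpha-\gamma_e-\frac{b-1}{2}\,\beta_c\Bigr).$$

*Proof.* Let $K$ contain $\lfloor k/m\rfloor$ whole racks, and replace $b$ distinct nodes in each of them. The $i$-th newcomer of a rack has income at most $\gamma_e+(b-i)\beta_c$. Apply Proposition 1. ∎

For $\beta_e=0$ and $\beta_c=\alpha/s$, the choice $b=s$ gives
$$\delta\ge \kappa\,\frac{s+1}{2}-o(1). \tag{1}$$
By [4, Theorem 1], functional repair attains this value.

## III. Overlapping rack model

From now on, a newcomer has at most $d$ cheap helpers, which may be any nodes. It downloads at most $\gamma_c$ units from them in total, in amounts that need not be equal. Every other node sends at most $\beta_e$ units. In this section, $\beta_e=0$.

Take $s$ partitions of the nodes into sets of size $z\ge2$, and call all these sets *racks*. Each node lies in $s$ racks and stores one symbol of a finite field $\mathbb F$ for each of them, so $\alpha=s$. The $z$ symbols belonging to a rack are required to add up to zero. A newcomer recovers each of its symbols from the other $z-1$ symbols of the corresponding rack. It therefore has at most $s(z-1)$ helpers, and $\gamma_c=(z-1)\alpha$.

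**Proposition 3.** *Let $h$ be the largest number of racks contained in a set of $k$ nodes. If $|\mathbb F|\ge\binom nk$, there is a linear code with this repair rule and $M=k\alpha-h$.*

*Proof.* Let $\mathcal C_0\subseteq\mathbb F^{ns}$ be defined by the rack equations. Different racks use different symbols, and a proper subset of the symbols of a rack is unconstrained. Hence the projection of $\mathcal C_0$ onto a set $K$ of $k$ nodes has dimension at least $M$. Its kernel $Z_K$ thus has codimension at least $M$ in $\mathcal C_0$.

Choose $M$ vectors of $\mathcal C_0$ in turn. Each is taken outside all the spaces spanned by one $Z_K$ and the previous vectors. This is possible because a vector space is not a union of $|\mathbb F|$ or fewer proper subspaces. The span of the chosen vectors meets every $Z_K$ trivially, so any $k$ nodes determine the codeword. ∎

### A. Two partitions

Arrange $n=z^2$ nodes in a square, and take its rows and columns as racks. A newcomer has $d=2(z-1)$ helpers, each sending $\alpha/2$. If a set of $k$ nodes contains $a$ rows and $b$ columns, then $(z-a)(z-b)\ge n-k$. Therefore
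$$h\le 2z-2\sqrt{n-k}=z\,\Delta_2(k/n),$$
and $\delta\le\Delta_2(k/n)$.

**Example.** Let $n=100$ and $k=60$. Then $h=7$, so the square stores $M=56.5\,\alpha$ with exact repair from $18$ helpers. Now take five disjoint racks of $20$ nodes, with $19$ helpers each sending $\alpha/2$. Proposition 2 with $b=2$ gives $M\le55.5\,\alpha$, even with functional repair.

### B. Any number of partitions

For general $s$, we choose the partitions at random.

**Theorem 1.** *Let $z$ divide $n$, let $\epsilon>0$ and $x=k/n+\epsilon<1$, and suppose that*
$$\epsilon^2z\ \ge\ 4+2\Bigl(1+\ln\frac1{1-x}\Bigr)\ln s .$$
*Then there are $s$ partitions for which the code of Proposition 3 satisfies*
$$k\alpha-M\le\frac{n\alpha}{sz}\,\Delta_s(x).$$
*Put $d_0=s(z-1)$. If also $n\ge4d_0^2/\epsilon$, the partitions can be chosen so that every newcomer has exactly $d_0$ helpers, each sending $\beta_c=\alpha/s$.*

*Proof.* Let $r=n/z$ and $L=\lceil r\Delta_s(x)\rceil$. Then $L\le sr$ and $L\le r(1+\ln\frac1{1-x})$. It is enough to find partitions in which any $L$ racks cover more than $k$ nodes, since then $h\le L-1<r\Delta_s(x)$.

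Choose $s$ independent uniform partitions with labelled racks. Fix $L$ labels, $L_i$ of them in the $i$-th partition. Let $U$ be the number of nodes outside these racks. By the inequality of arithmetic and geometric means,
$$p:=\prod_{i=1}^s\Bigl(1-\frac{L_i}{r}\Bigr)\le\Bigl(1-\frac L{sr}\Bigr)^s\le1-x .$$
A given set of $j$ nodes avoids the chosen racks of the $i$-th partition with probability at most $(1-L_i/r)^j$. So it is entirely uncovered with probability at most $p^j$. As in [16], it follows for $y\ge0$ that
$$\mathbb E\,e^{yU}\le\sum_{j}\binom nj(e^y-1)^jp^j=\bigl(1+(e^y-1)p\bigr)^n .$$
The right side is the moment generating function of a binomial variable. Hoeffding's estimate therefore gives
$$\Pr\bigl[U\ge n-k-\epsilon n/2\bigr]\le e^{-\epsilon^2n/2}.$$

The number of sets of labels is $\binom{sr}{L}\le s^L(1+1/s)^{sr}\le s^Le^r$. By the hypothesis on $z$, we have $s^Le^re^{-\epsilon^2n/2}\le e^{-r}<1/2$. Hence, with probability greater than $1/2$, any $L$ racks cover more than $k+\epsilon n/2$ nodes. This proves the first statement.

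For the second, define a *conflict* to be two nodes together with two partitions in both of which they share a rack. The expected number of conflicts is
$$\binom s2\binom n2\Bigl(\frac{z-1}{n-1}\Bigr)^2\le \frac{d_0^2}{2}.$$
By Markov's inequality, some choice has the covering property above and at most $d_0^2$ conflicts.

Take a conflict involving node $u$ and partition $i$. In the graph joining nodes that share a rack, at most $1+d_0^2<n$ nodes are within distance two of $u$. Exchange $u$, in partition $i$, with a node at distance at least three. This removes the conflict, creates no new one, and moves only two nodes. After at most $d_0^2$ exchanges no conflict remains. Any $L$ racks then still cover more than $k+\epsilon n/2-2d_0^2\ge k$ nodes. ∎

**Corollary 1.** *In large systems with $\beta_e=0$, there are linear exact-repair codes with*

*(a) $\gamma_c\le d\alpha/s$ and $\delta\le\Delta_s(\kappa)+o(1)$, for any fixed positive integer $s$;*

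*(b) $\gamma_c=O(\alpha\log d)$ and eventually $\delta\le\delta_0$, for any fixed $\delta_0>\lambda$.*

*Proof.* For (a), take $z=\lfloor d/s\rfloor+1$, and let $\epsilon$ tend to zero slowly.

For (b), fix $\epsilon$ with $\kappa+2\epsilon<1-e^{-\delta_0}$. Take $z=\lceil C\ln d\rceil$, with $C$ a large constant, and $s=\lfloor d/(z-1)\rfloor$. Use $\Delta_s(x)\le\ln\frac1{1-x}$.

In both cases the inequality required by Theorem 1 eventually holds, and $s(z-1)\le d<sz$. If $z$ divides $n$, this gives $\delta\le\Delta_s(x)$.

Otherwise, add $j<z$ nodes so that $z$ divides $n+j$. Apply the theorem to $(n+j,k+j)$, and keep the codewords that vanish on the added nodes. This removes at most $j\alpha$ dimensions, so the difference $k\alpha-M$ does not increase. Since $j=o(n)$, the limits are unchanged. ∎

## IV. Lower bounds

Both lower bounds use a data collector that contains some random nodes together with their cheap helpers. The next lemma tells how many such nodes fit.

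**Lemma 1.** *In large systems, fix $0<t<\lambda$ and put $\ell=\lfloor tn/m\rfloor$. Let $N_1,\dots,N_\ell$ be independent, identically distributed sets of at most $m$ nodes. Then $|N_1\cup\dots\cup N_\ell|\le k$ with probability $1-o(1)$, uniformly in their distribution.*

*Proof.* Let $\pi_u=\Pr[u\in N_1]$, so that $\sum_u\pi_u\le m$. By convexity, the expected number of uncovered nodes is
$$\sum_u(1-\pi_u)^\ell\ge n(1-m/n)^\ell=(e^{-t}+o(1))\,n,$$
and $e^{-t}>1-\kappa$. Changing one set changes this number by at most $m$. By the Efron–Stein inequality, its variance is at most $\ell m^2=o(n^2)$. Chebyshev's inequality finishes the proof. ∎

### A. Linear exact repair

Let $\beta_e=0$. A linear exact-repair code is a subspace $\mathcal C\subseteq(\mathbb F^\alpha)^n$ of dimension $M$ whose projection onto any $k$ nodes is injective. For each node $v$, its codewords satisfy
$$x_v=\sum_{u\ne v}H_{vu}x_u ,$$
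where the rank of the matrix $H_{vu}$ is at most the amount that $u$ sends to $v$.

Let $P_v\subseteq\mathcal C^\perp$ be the $\alpha$-dimensional space spanned by these equations. Let $\phi_u$ be the projection onto the coordinates of node $u$. Then
$$\phi_v\text{ is injective on }P_v,\qquad \sum_{u\ne v}\dim\phi_u(P_v)\le\gamma_c. \tag{2}$$

Write $P_B=\sum_{v\in B}P_v$. If $B$ and its helpers lie in a set $K$ of $k$ nodes, then $P_B$ consists of parity checks supported on $K$. Hence
$$k\alpha-M\ge\dim P_B. \tag{3}$$

To estimate $\dim P_B$, let $P=\sum_vP_v$, and put
$$A(Y)=\sum_v\dim(P_v\cap Y)$$
for every subspace $Y\subseteq P$. Build a chain $0=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_g=P$ by choosing $F_i$ to maximize
$$\frac{A(Y)-A(F_{i-1})}{\dim Y-\dim F_{i-1}}\qquad\text{over }F_{i-1}\subsetneq Y\subseteq P .$$
Let $\mu_i$ be the maximum, and let $p_i=\dim F_i-\dim F_{i-1}$.

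Each of the $n$ terms of $A$ grows by at most the increase in dimension, so $0\le\mu_i\le n$. Since $F_{i+1}$ was a candidate at step $i$, we have $\mu_{i+1}\le\mu_i$. By construction,
$$\sum_ip_i\mu_i=A(P)=n\alpha, \tag{4}$$
and
$$A(F_i)-A(Y)\ge\mu_i(\dim F_i-\dim Y)\qquad\text{for }F_{i-1}\subseteq Y\subseteq F_i. \tag{5}$$

One may think of the code as having $p_i$ parity checks that are each shared by $\mu_i$ nodes. The next two lemmas show that this picture gives valid bounds for every linear code.

**Lemma 2.** $\ \sum_ip_i\,\mu_i(\mu_i-1)\le n\gamma_c$.

*Proof.* Order the nodes. For a family $Q$ of subspaces $Q_v\subseteq P_v$, define
$$Q_{<v}=\sum_{u<v}Q_u,\qquad Q'_v=Q_v\cap Q_{<v},$$
$$a(Q)=\sum_v\dim Q_v,\qquad b(Q)=\sum_{u<v}\dim\phi_v(Q_u).$$
Let $Q^0_v=P_v$ and $Q^{j}=(Q^{j-1})'$. By (2), after reversing the order if necessary, we have $b(Q^0)\le n\gamma_c/2$.

The first step is the argument of [11], [12]. Adding $Q_u$ to $Q_{<u}$ increases the dimension of the image under $\phi_v$ by
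$$\dim\phi_v(Q_u)-\dim\bigl(\phi_v(Q_u)\cap\phi_v(Q_{<u})\bigr)\le\dim\phi_v(Q_u)-\dim\phi_v(Q'_u).$$
Since $\phi_v$ is injective on $Q'_v\subseteq Q_{<v}$, it follows that
$$\dim Q'_v\le\dim\phi_v(Q_{<v})\le\sum_{u<v}\bigl(\dim\phi_v(Q_u)-\dim\phi_v(Q'_u)\bigr).$$
Summing over $v$ gives $a(Q')\le b(Q)-b(Q')$. Therefore
$$\sum_{j\ge1}a(Q^j)\le n\gamma_c/2. \tag{6}$$

Next, fix a subspace $Y\subseteq P$ and put $Z_v=Q_v\cap Y$. Then $Z_v\cap Z_{<v}\subseteq Q'_v\cap Y$, and
$$\sum_v\bigl(\dim Z_v-\dim(Z_v\cap Z_{<v})\bigr)=\dim\sum_vZ_v\le\dim Y .$$
So passing from $Q$ to $Q'$ lowers $\sum_v\dim(Q_v\cap Y)$ by at most $\dim Y$. After $j$ steps,
$$a(Q^j)\ge A(Y)-j\dim Y.$$

Take $Y=F_i$, where $i$ is the last index with $\mu_i>j$, or $Y=0$ if there is none. This gives
$$a(Q^j)\ge\sum_ip_i(\mu_i-j)^+. \tag{7}$$
For $\mu\ge0$, the sum $\sum_{j\ge1}(\mu-j)^+$ interpolates the convex function $\mu(\mu-1)/2$ linearly between the integers. It is therefore at least $\mu(\mu-1)/2$. Now add (7) over $j\ge1$ and use (6). ∎

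**Lemma 3.** *Let $B$ be the set obtained from $\ell$ independent uniform choices of a node. If $w=1+\gamma_c/\alpha\le n$, then*
$$\mathbb E\dim P_B\ \ge\ \alpha\sum_{j=0}^{\ell-1}\Bigl(1-\frac wn\Bigr)^j .$$

*Proof.* For each $i$, let
$$Y_i=F_{i-1}+\sum_{v\in B}(P_v\cap F_i),$$
and reveal the choices one at a time. Choosing $v$ increases $\dim Y_i$ by $\dim(P_v\cap F_i)-\dim(P_v\cap Y_i)$. By (5), the average increase is
$$\frac{A(F_i)-A(Y_i)}{n}\ge\frac{\mu_i}{n}\,(\dim F_i-\dim Y_i).$$
Initially $Y_i=F_{i-1}$, so after $\ell$ choices
$$\mathbb E\,(\dim F_i-\dim Y_i)\le p_i(1-\mu_i/n)^\ell .$$

Since $Y_i\subseteq F_{i-1}+(P_B\cap F_i)$, we also have
$$\dim Y_i-\dim F_{i-1}\le\dim(P_B\cap F_i)-\dim(P_B\cap F_{i-1}).$$
The right sides add up to $\dim P_B$. With $\psi(\mu)=\sum_{j=0}^{\ell-1}(1-\mu/n)^j$, we obtain
$$\mathbb E\dim P_B\ge\sum_ip_i\bigl(1-(1-\mu_i/n)^\ell\bigr)=\alpha\sum_i\frac{p_i\mu_i}{n\alpha}\,\psi(\mu_i).$$

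By (4), the weights $p_i\mu_i/(n\alpha)$ add up to one. By Lemma 2, the weighted mean of the $\mu_i$ is at most $w$. The function $\psi$ is convex and nonincreasing on $[0,n]$, so Jensen's inequality gives the result. ∎

**Theorem 2.** *Fix a real number $s\ge1$. In large systems with $\beta_e=0$, every linear exact-repair code with $\gamma_c\le(1+o(1))\,d\alpha/s$ satisfies*
$$\delta\ge\Delta_s(\kappa)-o(1).$$

*Proof.* Fix $0<t<\lambda$, put $\ell=\lfloor tn/m\rfloor$, and choose $B$ as in Lemma 3. By Lemma 1, the nodes of $B$ and their helpers fit in a set of $k$ nodes with probability $1-o(1)$. We always have $\dim P_B\le\ell\alpha$ and $k\alpha-M\ge0$. Hence (3) and Lemma 3 give
$$k\alpha-M\ge\alpha\sum_{j=0}^{\ell-1}\Bigl(1-\frac wn\Bigr)^j-o(\ell\alpha).$$
Here $w\le(1+o(1))\,m/s$. Multiplying by $m/(n\alpha)$ turns the sum into a Riemann sum, and
$$\delta\ge\int_0^te^{-y/s}\,dy-o(1).$$
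Let $t$ tend to $\lambda$. ∎

### B. Arbitrary codes

The next theorem allows nonlinear codes, functional repair and expensive helpers.

**Theorem 3.** *Fix $\theta\in[0,1]$, and consider large systems with $(n-k)\beta_e\le(1-\theta)\alpha$.*

*(a) If every node has a fixed set of cheap helpers and $\gamma_c\le(1+o(1))\,d\alpha/s$ for a fixed $s>0$, then*
$$\delta\ge\theta\lambda-\frac{\lambda^2}{2s}-o(1).$$

*(b) If $\gamma_c=o(d\alpha)$, then $\delta\ge\theta\lambda-o(1)$. This holds even if the cheap helpers and the amounts they send depend on the previous failures.*

*Proof.* Fix $0<t<\lambda$ and put $\ell=\lfloor tn/m\rfloor$. Let $L$ failures occur at independent uniform positions. Let $N_j$ consist of the $j$-th failed position and the cheap helpers used to repair it. We select a set $J$ of failure times as follows.

- For (a), take $L=\ell$ and $J=\{1,\dots,L\}$. The sets $N_j$ are independent and identically distributed.
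- For (b), take $L=c\ell$ for a fixed positive integer $c$. Obtain $J$ from $\ell$ independent uniform draws from $\{1,\dots,L\}$. Given the failures, the drawn sets $N_j$ are independent and identically distributed.

In both cases, Lemma 1 shows that with probability $1-o(1)$ some set $K$ of $k$ positions contains every $N_j$ with $j\in J$.

Let $B$ be the set of newcomers created at times in $J$ and not replaced afterwards. Then $\mathbb E|B|\ge(1-L/n)\,\mathbb E|J|$. Let $X_j$ be the amount that the $j$-th newcomer downloads from cheap helpers that fail later. Later failures are independent of that repair, so
$$\mathbb EX_j\le\gamma_c(L-j)/n .$$

When $K$ exists, the income of the $j$-th newcomer, if it belongs to $B$, is at most $X_j+(n-k+L)\beta_e$. Proposition 1 then gives $k\alpha-M\ge G$, where
$$G=\alpha|B|-\sum_{j\in J}\bigl(X_j+(n-k+L)\beta_e\bigr).$$
Since $G\le\ell\alpha$, $k\alpha-M\ge0$ and $L=o(n)$, taking expectations yields
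$$k\alpha-M\ \ge\ \theta\alpha\,\mathbb E|J|-\frac{\gamma_c}{n}\,\mathbb E\sum_{j\in J}(L-j)-o(\ell\alpha).$$

In case (a), we have $|J|=\ell$ and the sum is at most $\ell^2/2$. Thus $\delta\ge\theta t-t^2/(2s)-o(1)$.

In case (b), we have $\mathbb E|J|\ge\ell-\binom\ell2/L\ge\ell(1-\frac1{2c})$. The middle term is at most $\gamma_c\ell L/n=o(\ell\alpha)$. Thus $\delta\ge\theta t(1-\frac1{2c})-o(1)$.

Let $t$ tend to $\lambda$ and $c$ to infinity. ∎

## V. Analysis

### A. The optimal gap

**Theorem 4.** *Fix a positive integer $s$. In large systems with $\beta_e=0$ and $\gamma_c\le d\alpha/s$, the infimum of $\delta$ over all choices of helpers, finite fields and linear exact-repair codes tends to*
$$\Delta_s(\kappa)=s\bigl(1-(1-\kappa)^{1/s}\bigr).$$

*Proof.* Combine Corollary 1(a) and Theorem 2. ∎

For $s=1$, the optimum is attained by the ordinary rack model. Since $\Delta_s$ is strictly increasing in $s$, a linear exact-repair code with gap $\kappa+o(1)$ cannot save a constant fraction of the bandwidth $d\alpha$. For a real $s>1$ that is not an integer, we only show that the optimum lies asymptotically between $\Delta_s(\kappa)$ and $\Delta_{\lceil s\rceil}(\kappa)$.

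The integral formula for $\Delta_s$ gives
$$\lambda-\frac{\lambda^2}{2s}\le\Delta_s(\kappa)\le\lambda-\frac{\lambda^2}{2s}+\frac{\lambda^3}{6s^2}. \tag{8}$$
By Theorem 3(a) with $\theta=1$, no code with fixed helper sets improves asymptotically on Theorem 4 by more than $\lambda^3/(6s^2)$. The table lists the limiting gaps for $\kappa=3/4$.

| Bandwidth | $d\alpha/2$ | $d\alpha/3$ | $d\alpha/5$ | $d\alpha/10$ |
|---|---|---|---|---|
| Disjoint racks, local MSR codes [7], [8] | 1.500 | 2.250 | 3.750 | 7.500 |
| Disjoint racks, functional repair [1], [4] | 1.125 | 1.500 | 2.250 | 4.125 |
| Overlapping racks, optimal for linear exact repair | 1.000 | 1.110 | 1.211 | 1.294 |
| Lower bound for any code with fixed helpers | 0.906 | 1.066 | 1.194 | 1.290 |

For $\kappa<8/9$, overlapping racks beat (1) for every integer $s\ge2$. Indeed, $\Delta_s(\kappa)/\kappa$ is strictly increasing in $\kappa$, so it is enough to compare the two at $\kappa=8/9$. They are equal for $s=2$. For $s=3$ we have $\Delta_3<1.56<16/9$, and for $s\ge4$ we have $\Delta_s<\ln9<20/9$.

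For $\kappa>8/9$ and $s=2$, functional repair in disjoint racks has a smaller gap than $\Delta_2(\kappa)$. Thus Theorem 2 does not extend to functional repair in general.

### B. Threshold and repair cost

**Corollary 2.** *Consider large systems with gap at most a fixed $\delta_0$.*

*(a) If $\delta_0<\lambda$, every scheme with $\beta_e=0$ has $\gamma_c=\Omega(d\alpha)$.*

*(b) If $\delta_0>\lambda$ and $m$ divides $n$, the least repair cost in the rack model is $\Theta(\alpha\min\{C_cd,\,C_e\})$.*

*(c) If $\delta_0>\lambda$ and the cheap helpers are chosen freely, the least repair cost lies between $(1-o(1))\,C_c\alpha$ and $O(C_c\alpha\log d)$.*

*Proof.* If (a) failed, a subsequence would contradict Theorem 3(b) with $\theta=1$.

For (b), apply Proposition 2 with $b=\lceil4\delta_0/\kappa\rceil$. Eventually $m\lfloor k/m\rfloor/n\ge\kappa/2$, and so $\gamma_e+b\beta_c/2\ge\alpha/2$. Hence
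$$C_T\ge\frac\alpha2\min\{2C_cd/b,\ C_e\}.$$
Conversely, one parity check per rack has cost $C_cd\alpha$ and gap at most $k/n$. An MSR code with $n-1$ helpers [17] has gap zero, and each helper sends $\alpha/(n-k)$. Its cost is therefore $O(C_e\alpha)$.

The upper bound in (c) is Corollary 1(b). For the lower bound, each newcomer downloads at most $C_T/C_c$ units. Proposition 1 with $B=K$ gives $M\le kC_T/C_c$, while $M=(1-o(1))\,k\alpha$. ∎

So, at a fixed gap above $\lambda$, rearranging the cheap links can divide the repair cost of the rack model by $\min\{d,\,C_e/C_c\}$ and no more, up to a factor $O(\log d)$.

### C. Expensive helpers

Let $\theta\in(0,1]$ be rational, and let $\theta s$ be a positive integer. Use a fraction $1-\theta$ of every node for an exact-repair MSR code with $n-1$ helpers [17]. Use the rest for overlapping racks with $\theta s$ partitions. Then $(n-k)\beta_e=(1-\theta)\alpha$ and $\gamma_c\le(1+o(1))\,d\alpha/s$. By Corollary 1(a) and (8),
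$$\delta\le\theta\,\Delta_{\theta s}(\kappa)+o(1)\le\theta\lambda-\frac{\lambda^2}{2s}+\frac{\lambda^3}{6\theta s^2}+o(1).$$
By Theorem 3(a), this is asymptotically within $\lambda^3/(6\theta s^2)$ of the best gap of any code with fixed cheap helpers and the same resources.

## VI. Conclusions

We have compared the rack model with all other ways of giving each node $d$ cheap helpers. For large systems, linear exact repair and cheap helpers only, the optimal gap at bandwidth $d\alpha/s$ tends to $s(1-(1-\kappa)^{1/s})$ for every positive integer $s$. Disjoint racks are optimal for $s=1$, but their gap grows linearly with $s$. With overlapping racks it stays below $\ln\frac1{1-\kappa}$. No scheme using only cheap helpers reaches a smaller fixed gap with bandwidth $o(d\alpha)$.

We have not determined the exact optimum for nonintegral $s$, for nonlinear codes, or with expensive helpers. The conditional copies of [13] may help with the nonlinear case. Our codes use large fields and, for $s\ge3$, random partitions, so explicit constructions over small fields would also be useful.
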